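# Tight Staleness Bounds for Federated Learning with Qualified Relays under Random-Walk Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedMobile, due to Bian and Xu, accelerates asynchronous federated learning by passing updates and models between mobile clients. It uses only *qualified* relays: an update goes to a client that will meet the server sooner, and a model comes from a client that met the server more recently. We determine what this rule can achieve when $N$ clients perform independent random walks on a ring ($d=1$) or a square grid ($d=2$), with server meetings up to about $\Delta$ slots apart. Up to logarithmic factors, every protocol obeying the rule leaves $\min\{N,k^{d+1}\}$ clients with staleness at least $\Delta/k$. This holds even with unlimited relays, unlimited storage and knowledge of all future routes. We match the bound with an online protocol that keeps one update buffer per client. Worst-client staleness therefore remains of order $\Delta$, while the optimal average staleness is $\Delta/N^{1/2}$ on the ring and $\Delta/N^{1/3}$ on the grid. Dropping the rule gives polynomially smaller staleness.

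## I. Introduction

In federated learning (FL), clients train a common model through a server while keeping their data. A mobile client may reach the server only occasionally, so its updates arrive late and its copy of the model grows old. These two kinds of staleness govern the convergence guarantees of asynchronous FL.

Bian and Xu [1] proposed reducing both through meetings between clients. If each client meets the server at least every $\Delta$ slots, their analysis of FedMobile bounds the upload and download staleness by quantities $C$ and $D$, which are at best $\Delta/2$. They also describe a version with many relays and suggest that it approaches instantaneous communication when client meetings are frequent. Every version requires relays to be qualified.

Qualification seems harmless, since it only forbids giving an update to someone who would deliver it later. We show that it has a polynomial cost under diffusive mobility. Informally, to cross a region of side $n$ faster than one walker by a factor $k$, an update needs about $k$ carriers, each covering distance $n/k$. Each carrier meets about $N/k^d$ clients. Rank clients in the same area by their next server meeting. A qualified hand-over must move the update toward the front of this ranking, typically by a fraction $k^d/N$ or more. An update that starts in the first $k^{d+1}/N$ of the ranking therefore runs out of relays.

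Our contributions are the following.

- We prove this lower bound for all protocols that use qualified relays, in both directions.
- We construct FedLadder, which attains the bound for all $k$ simultaneously using the buffer operations of FedMobile.
- We reduce the staleness term in the convergence guarantee of [1] by a factor $N$ on the ring and $N^{2/3}$ on the grid, up to logarithms.
- We prove a lower bound on every graph. At constant client density, covering distance $r$ takes $\tilde\Omega(r^{4/3})$ slots.

| Staleness, up to logarithms | Ring | Grid |
|---|---|---|
| Guarantee of [1] | $\Delta$ | $\Delta$ |
| Qualified relays, worst client (tight) | $\Delta$ | $\Delta$ |
| Qualified relays, mean or root mean square (tight) | $\Delta/N^{1/2}$ | $\Delta/N^{1/3}$ |
| Unrestricted relays, worst client (achievable) | $\Delta/N$ | $\Delta/N^{1/2}$ |

Section II discusses earlier work, and Section III sets up the model. Section IV describes FedLadder. Section V contains the main bounds, Section VI treats general graphs, and Section VII concludes. Longer proofs are in the appendices.

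## II. Related Work

### A. Federated Learning

Avdiukhin and Kasiviswanathan [2] analyze FL under arbitrary server meetings with bounded gaps. FedMobile [1] adds relays and improves the staleness terms by a constant factor, assuming that a suitable relay appears in every search interval. We use its training procedure and its descent inequality. In place of that assumption, we derive the availability of relays from the clients' motion.

### B. Opportunistic Relaying

Bramas, Masuzawa and Tixeuil [3] find the optimal aggregation time when nodes know their next meeting with a sink and transmit once. Their meetings are uniformly random, as in Proposition 2 of [1], so distance plays no role.

For random walkers, unrestricted flooding spreads linearly at constant density [4]. On an $n\times n$ grid with $N$ walkers it takes $\tilde\Theta(n^2/\sqrt N)$ slots [5]. The last row of our table is a benchmark of this known kind.

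Grossglauser and Vetterli [6] route by last-encounter times, but their packets can search a connected network without waiting for meetings. Closest to our setting, Spyropoulos, Psounis and Raghavendra [7] study forwarding by last-encounter times among random walkers and observe that it starts slowly. We know of no earlier tight exponents for such monotone forwarding, nor of a separation from flooding that allows copying and foresight.

Several of our tools are borrowed. The factor $1/m!$ in the lower bound is the classical first-moment estimate for monotone subsequences [8], also used in accessibility percolation [9]. FedLadder accepts only values slightly below the current one, as in the online selection rule of Samuels and Steele [10]. Choosing carriers by their planned routes appears in [11].

## III. Model and Preliminaries

**Mobility Model.** The server is at the origin of $(\mathbb Z/n\mathbb Z)^d$, where $d\in\{1,2\}$. We write $|\cdot|$ for the sup-distance on this torus. There are $2\le N\le n^d$ clients, whose routes $(Y_i(t))_{t\in\mathbb Z}$ are independent stationary random walks. In each slot, each coordinate independently changes by $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Clients at the same site can communicate. Routes are drawn in advance and each client knows its own, as in the vehicular example of [1].

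Let $\tau_i^{\rm next}(t)$ be the first server visit of client $i$ at or after $t$, and $\tau_i^{\rm last}(t)$ its last visit at or before $t$. Let $\mu_{z,t}$ be the law of $\tau_i^{\rm next}(t)$ given $Y_i(t)=z$. Put
$$\Delta=n^2,\qquad \Lambda=\lceil\ln n\rceil .$$
By (1) and (4) below, $\Delta$ agrees up to logarithms with the gap bound of [1] over any polynomial horizon.

Throughout, $n$ is sufficiently large. The symbols $O,\Omega,\Theta$ hide absolute constants, and a tilde also hides powers of $\Lambda$. *Negligible* means $n^{-\omega(1)}$, uniformly in the other parameters. The abbreviation *w.h.p.* means except with negligible probability.

We use three standard estimates. Hoeffding's maximal inequality gives
$$\Pr\Big(\max_{0\le u\le s}|Y(u)-Y(0)|\ge a\Big)\le4e^{-a^2/s}.\tag{1}$$
For one coordinate lifted to $\mathbb Z$, Stirling's formula gives
$$p_s(w)=4^{-s}\binom{2s}{s+w}=\Theta\big(s^{-1/2}e^{-w^2/s}\big)\qquad(|w|\le s^{3/4}).\tag{2}$$
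Since $p_s$ is unimodal, on the torus
$$\Pr(Y(s)=z\mid Y(0)=y)=O\big((s^{-1/2}+n^{-1})^d\big).\tag{3}$$

**The FedMobile Framework.** The objective is $f=\frac1N\sum_if_i$, with infimum $f^*$. In slot $s$, client $i$ takes a local step of size $\eta$ along a stochastic gradient $g_i^s$. At the start of slot $s+1$, it adds $\eta g_i^s$ to a buffer called its cumulative local update (CLU). The server subtracts $1/N$ times each received CLU from the global model $x^t$.

In a hand-over, the relay adds the sender's CLU to its own (COMBINE), and the sender empties its CLU (RESET). A client receiving a global model restarts local training from it (REPLACE). All clients initially hold $x^0$.

**Definition 1.** A protocol is *qualified* if, in every slot $t$:

- an undelivered update, in any encoded or combined form, passes from client $i$ to client $j$ only if $\tau_j^{\rm next}(t)<\tau_i^{\rm next}(t)$;
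- a global model passes from $j$ to $i$ only if $\tau_j^{\rm last}(t)>\tau_i^{\rm last}(t)$.

These are the tests in Definitions 1 and 2 of [1]. We place no limit on timing, copying, storage, hop counts or knowledge of routes. FedMobile is thus qualified for every choice of search intervals, as are its quantized and multi-relay versions.

**Definition 2.** The *upload staleness* $C_i(t)$ is the number of gradients $g_i^s$, $s<t$, that have not reached the server by the end of slot $t$. The *download staleness* is $D_i(t)=t-\psi_i(t)$, where $\psi_i(t)$ is the timestamp of the newest global model held by $i$.

Lemmas 1 and 2 of [1] bound these quantities by $C$ and $D$ for all clients.

## IV. FedLadder

FedLadder steers each CLU toward the server along waypoints, while lowering its carrier's next meeting time as slowly as it can.

### A. Uploading CLU via Relaying

**Upload Timing and Relay Selection.** For a power of two $\ell$, put
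$$\epsilon=\Lambda^4(n/\ell)^d/N,\qquad A=4\Lambda^4\ell .$$
Call $\ell$ *admissible* if $\ell\le n/\Lambda^9$ and $4\epsilon n/\ell<1$. This implies $\ell\ge n^{1/3}$ and $N(\ell/n)^d\ge\Lambda^5$.

A *plan* is a triple $(\ell,z_0,t_0)$ consisting of an admissible scale, a site and a slot. It determines the following objects.

*Waypoints.* Let $t_r=t_0+r\ell^2$. Obtain $z_{r+1}$ from $z_r$ by moving each coordinate $\ell$ steps toward zero along a shortest arc, stopping at zero. Let $m\le n/\ell$ be the first index with $|z_m|\le A$. The plan's *deadline* is
$$t_{m+1}+8A^2\le t_0+2n\ell.$$

*Thresholds.* If $m=0$, set $R_0=t_0$. Otherwise, for $1\le r\le m$, define
$$\mu_r=\mu_{z_{r'},t_{r'}},\qquad r'=\Lambda^2\lfloor(r-1)/\Lambda^2\rfloor .$$
Let $R_0$ be the least integer with $\mu_1(<R_0)\ge3\epsilon n/\ell$. Let $R_r$ be the largest integer with $\mu_r([R_r,R_{r-1}))\ge\epsilon$. Lemma 3 shows that these integers exist.

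**Definition 3.** For $0\le r\le m$, client $i$ is an *$r$-carrier* if it stays within $3\ell$ of $z_r$ throughout $[t_r,t_{r+1}]$ and $\tau_i^{\rm next}(t_r)\ge R_r$. Its *search interval* is $[t_r,t_r+\ell^2/2)$. A client $j$ that it meets in a slot $u$ of this interval is a *successor* if either

- $r<m$, client $j$ is an $(r+1)$-carrier, and $\tau_j^{\rm next}(u)<R_r$; or
- $r=m$ and $\tau_j^{\rm next}(u)$ is at most the deadline.

For $r<m$, a successor is qualified because $\tau_i^{\rm next}(u)\ge\tau_i^{\rm next}(t_r)\ge R_r$.

**Upload Relay Mechanism.** Each CLU has at most one tag $(P,r)$, consisting of a plan and a stage. Slot $s$ proceeds as follows.

1. **LAUNCH.** Client $i$ examines the plans $(\ell,Y_i(t_0),t_0)$ with $\ell$ admissible and $t_0=s+e\ell^2$, for integers $0\le e<\Lambda^2$. Every such plan $P$ for which it is a $0$-carrier offers the tag $(P,0)$. Among these and its current tag, it keeps one with the earliest deadline.
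2. **UPLOAD.** Clients at the server upload their CLUs and erase their tags.
3. **RESET.** A client with tag $(P,r)$, $r\le m$, that meets a successor hands over its CLU with tag $(P,r+1)$ and erases its own tag. If that successor is unqualified, which requires $r=m$, the client instead keeps the CLU with tag $(P,m+1)$. A tag whose search interval ends without a successor is erased.
4. **COMBINE.** After all sends, each receiver adds up its CLUs and keeps a tag with the earliest deadline.

A tag $(P,m+1)$ means waiting for the server. Its holder will arrive there by the deadline.

### B. Downloading Global Model via Relaying

A client at the server downloads the current model. Any other client looks at the copies held, at the start of the slot, by the qualified download relays it meets. If the newest is newer than its own, it takes that copy and performs REPLACE.

### C. Relaying without Qualification

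For comparison, we also consider a variant with all thresholds $R_r$ and both qualification tests removed. It uses a single scale, the least power of two with $N(\ell/n)^d\ge\Lambda^5$. If this exceeds $n/\Lambda^9$, it does not relay.

## V. Convergence Analysis

### A. Limits of Qualified Relaying

We begin with two lemmas about the mobility.

**Lemma 1.**
(a) A stationary walk meets any fixed route during a given interval of $h\le\Delta$ slots with probability $\Omega(h^{d/2}/(\Lambda n^d))$.

(b) For an integer $1\le a\le n$, a walk started within distance $a$ of the server visits it within $2a^2$ slots with probability $\Omega(1/\Lambda)$.

*Proof.* Let $h\le2\Delta$. Starting from a coincidence with a fixed route, the expected number of coincidences within $h$ slots is $O(\Lambda h^{1-d/2})$, by (3). By the strong Markov property, the probability of a coincidence is at least their expected number divided by this bound. That number is $h/n^d$ in (a). In (b) it is $\Omega(a^{2-d})$, by summing (2) over the slots $a^2,\dots,2a^2$. ∎

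Repeating (b) with $a=n$ gives, for an absolute constant $\kappa$,
$$\Pr(\tau_i^{\rm next}(t)-t>b)\le2e^{-b/(\kappa\Lambda\Delta)}.\tag{4}$$
By reversibility, the same bound holds for $t-\tau_i^{\rm last}(t)$.

**Lemma 2.**
(a) Let $a\ge\Lambda^2$ be an integer. Suppose $|z|>2\Lambda^2a$, $|y-z|\le a$ and $|t'-t|\le a^2$. For every set $I$, each of $\mu_{z,t}(I)$ and $\mu_{y,t'}(I)$ is at most an absolute constant times the other, plus a negligible term.

(b) Suppose $|z|>\Lambda\sqrt s$ and $|y_c|\le\max\{0,|z_c|-\Lambda\sqrt s\}$ in every coordinate $c$. For every $R$, we have $\mu_{y,t+s}(<R)\ge\mu_{z,t}(<R)$, up to a negligible term.

*Proof.* See Appendix A. ∎

We can now state the lower bound.

**Theorem 1.** Let $t\ge\Delta$ and let $k$ be an integer with $1\le k\le N^{1/(d+1)}$. Under any qualified protocol, with probability at least $1-e^{-k^{d+1}/16}-n^{-\omega(1)}$, at least $k^{d+1}/4$ clients have
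$$C_i(t)\ge\frac{\Delta}{k\Lambda^9}.$$
The same statement holds for $D_i(t)$.

*Proof.* See Appendix B. ∎

**Remark.** Taking $k=1$ gives expected worst-client staleness $\tilde\Omega(\Delta)$. Hence no number of qualified relays can reduce the uniform bounds $C,D$ of [1] by more than logarithmic factors. Taking $k=\lfloor N^{1/(d+1)}\rfloor$ gives expected average staleness $\tilde\Omega(\Delta N^{-1/(d+1)})$.

### B. Performance of FedLadder

We first check that a plan never exhausts its thresholds.

**Lemma 3.** The thresholds of every plan exist, and $\mu_{z_0,t_0}(<R_0)\le4\epsilon n/\ell$.

*Proof.* The case $m=0$ is immediate. Otherwise each $\mu_r$ belongs to a walk started farther than $A$ from the server. A visit within $\ell^2$ slots has negligible probability by (1). A visit in any specified later slot has probability $O(\ell^{-d})$ by (3). Since $\epsilon\ge\Lambda^4\ell^{-d}$, every atom of $\mu_r$ is at most $\epsilon$. This gives the claim about $R_0$.

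We show by induction that
$$\mu_r(<R_{r-1})\ge3\epsilon(n/\ell-r+1)\qquad(1\le r\le m).$$
It holds for $r=1$ by definition. If it holds for $r$, then $R_r$ exists, and maximality gives $\mu_r([R_r,R_{r-1}))\le2\epsilon$. Passing from $\mu_r$ to $\mu_{r+1}$ either changes nothing or advances the waypoint by $\Lambda^2$ stages. In the latter case, Lemma 2(b) with $s=\Lambda^2\ell^2$ shows that the mass below $R_r$ falls by at most $\epsilon$. ∎

Next we show that carriers find successors.

**Lemma 4.** Fix a slot $s$. W.h.p., every carrier of every plan with $|t_0-s|\le\Delta$ has a successor.

*Proof.* Fix a plan, a stage $r$ and a client $i$. Condition on a route that makes $i$ an $r$-carrier. By Lemma 1(a), another client $j$ meets $i$ in the search interval with probability $\Omega((\ell/n)^d/\Lambda)$. Apply the strong Markov property at their first such meeting.

Suppose $r<m$. Client $j$ is then within $4\ell$ of $z_{r+1}$, and between $\ell^2/2$ and $\ell^2$ slots remain until $t_{r+1}$. By (2), it is within $\ell$ of $z_{r+1}$ at time $t_{r+1}$ with probability $\Omega(1)$. By (1), it then stays within $3\ell$ of $z_{r+1}$ until $t_{r+2}$ with probability at least $1/2$. This box excludes the server, since $|z_{r+1}|>A-\ell$.

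Now apply Lemma 2(a) with $a=2\Lambda^2\ell$, comparing the position of $j$ at time $t_{r+2}$ with the waypoint defining $\mu_{r+1}$. The next server visit of $j$ lies in $[R_{r+1},R_r)$ with probability $\Omega(\epsilon)$. Together these events make $j$ a successor. Their joint probability is $\Omega(\epsilon(\ell/n)^d/\Lambda)=\Omega(\Lambda^3/N)$.

If $r=m$, the meeting occurs within $2A$ of the server. By Lemma 1(b), $j$ is a successor with overall probability $\Omega((\ell/n)^d/\Lambda^2)=\Omega(\Lambda^3/N)$.

The other $N-1$ clients are independent, so all fail with probability $e^{-\Omega(\Lambda^3)}$. A union bound over the polynomially many plans, stages and clients finishes the proof. ∎

These lemmas yield the matching upper bound.

**Theorem 2.** FedLadder is qualified. For every $t$ and $1\le k\le N^{1/(d+1)}$, the expected number of clients with
$$C_i(t)>\Lambda^{18}\Delta/k$$
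is at most $k^{d+1}$, and likewise for $D_i(t)$. Moreover,
$$\mathbb E[C_i(t)^2]+\mathbb E[D_i(t)^2]=\tilde O\big(\Delta^2N^{-2/(d+1)}\big).$$

**Proposition 1.** For every $t$, the variant of Section IV-C has $C_i(t),D_i(t)=\tilde O(\Delta N^{-1/d})$ for all clients w.h.p.

*Proof of Theorem 2 and Proposition 1.* See Appendix C. ∎

For convergence we adopt the assumptions of [1]. Each $f_i$ is $L$-smooth. Stochastic gradients are unbiased, with variance at most $\sigma^2$ and second moment at most $G^2$. Samples are independent of one another and of the routes.

**Theorem 3.** For $T\ge N$ and $\eta=\sqrt N/(L\sqrt T)$, FedLadder satisfies
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\frac{4L(f(x^0)-f^*)+2\sigma^2}{\sqrt{NT}}+\tilde O\!\left(\frac{N^{\frac{d-1}{d+1}}\Delta^2G^2}{T}\right).$$

*Proof.* See Appendix D. ∎

**Remark.** The corresponding last term in [1] has order $N\Delta^2G^2/T$. Ignoring logarithms and problem constants, the horizon sufficient for linear speedup falls from $N^3\Delta^4$ to $N\Delta^4$ on the ring and $N^{5/3}\Delta^4$ on the grid. By Theorem 1, no further polynomial gain can come from lowering staleness with qualified relays. Theorem 1 concerns delivery, and does not bound the oracle complexity of other optimizers.

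## VI. The General Case

The barrier also appears on arbitrary road networks. Let the clients perform independent stationary simple random walks on a connected simple graph with $V$ vertices, one of which holds the server. Let $\pi$ be the stationary law and put $\rho=N\max_z\pi(z)$. This bounds the probability that a client meets another in a given slot, and so plays the role of the meeting rate in [1]. Here logarithms and negligible probabilities refer to $V$.

**Theorem 4.** Suppose $\rho\le1$ and fix $t\ge V^2$. W.h.p., the following holds for every qualified protocol and every client $i$. If $i$ is at distance $r$ from the server at time $t$, then the gradient entering its CLU in slot $t$ needs
$$\tilde\Omega\Big(\min\big\{r^2,\;r^{4/3}\rho^{-1/3}\big\}\Big)$$
slots to reach the server. The same lower bound holds for $D_i(t)$.

*Proof.* See Appendix E. ∎

For $r$ of order $n$ and $\rho=N/n^2$, this is the grid order $n^2/N^{1/3}$. Theorem 1 is stronger on the ring, where a client repeatedly meets the same few neighbors.

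## VII. Conclusion

Under random-walk mobility, qualified relaying leaves about $k^{d+1}$ clients with staleness above $\Delta/k$, however many clients are available. FedLadder attains this limit with one update buffer per client. Going beyond it requires giving updates to clients that will themselves meet the server later, or accepting models by timestamp alone.

Our bounds are asymptotic, and the gains appear once $N$ exceeds a power of $\log n$. We have not optimized the logarithmic factors or the number of hand-overs.

## Appendix A: Proof of Lemma 2

(a) Set $s=\Lambda^2a^2$ and $s'=s+t-t'$. Lift both walks to $\mathbb Z^d$, keeping $|y-z|\le a$. By (1), w.h.p. both remain in
$$Q=\{w:|w-z|\le2\Lambda^2a\}$$
until time $t+s$. This box contains no lift of the server. Writing $p_s$ also for the product kernel, the Markov property gives, up to negligible errors,
$$\mu_{z,t}(I)=\sum_{w\in Q}p_s(w-z)\mu_{w,t+s}(I),\qquad \mu_{y,t'}(I)=\sum_{w\in Q}p_{s'}(w-y)\mu_{w,t+s}(I).$$
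All displacements are at most $3\Lambda^2a\le(s/2)^{3/4}$, so (2) applies. In each coordinate,
$$\left|\frac{(w_c-z_c)^2}{s}-\frac{(w_c-y_c)^2}{s'}\right|\le\frac{5\Lambda^2a^2}{s}+\frac{9\Lambda^4a^4}{ss'}\le23.$$
The two sums are therefore comparable term by term.

(b) By (1), w.h.p. the walk from $z$ avoids the server for $s$ slots and ends at a site $w$ with $|w_c|\ge|y_c|$ for all $c$.

The cyclic distance of one coordinate from zero is a birth–death chain whose upward and downward probabilities are each at most $1/2$. Such a chain has an order-preserving coupling. Couple the walks from $w$ and $y$ in this way, independently across coordinates. Whenever the first is at the origin, so is the second. ∎

## Appendix B: Proof of Theorem 1

Set
$$q=\frac{k^{d+1}}N,\quad a=\Big\lfloor\frac n{20\Lambda^2}\Big\rfloor,\quad m=k\Lambda^2,\quad h=\Big\lfloor\Big(\frac a{4\Lambda m}\Big)^2\Big\rfloor,\quad H=mh.$$
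Since $k\le n^{2/3}$, we have $h\ge1$ and $H=\Theta(\Delta/(k\Lambda^8))$. In particular, $\Delta/(k\Lambda^9)\le H\le a^2$. Shift time so that $[t-H,t]$ becomes $[0,H]$.

A *chain* from $i$ is a sequence of qualified upload transfers $i=j_0\to j_1\to\cdots$ at nondecreasing times in $[0,H]$. Several transfers may share a slot. Every delivery follows a chain, whatever the protocol copies or knows.

**Step 1: Early clients.** Write $z=Y_i(0)$ and $R=\tau_i^{\rm next}(0)$. Call $i$ *early* if
$$|z|\ge n/8\quad\text{and}\quad\mu_{z,0}(<R)\le q.$$
The first condition has probability at least $1/2$. Given $z$, the second holds whenever $R$ is at most the $q$-quantile of $\mu_{z,0}$, so it has probability at least $q$.

Clients are early independently. By Chernoff's bound, at least $k^{d+1}/4$ are early, except with probability $e^{-k^{d+1}/16}$. We show that w.h.p. no chain from an early client reaches the server by time $H$.

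**Step 2: Short chains do not reach the server.** By (1), w.h.p. all clients satisfy
$$|Y_j(u)-Y_j(v)|\le\Lambda\sqrt{|u-v|}\qquad(u,v\in[0,H]).\tag{5}$$
Assume (5). A chain with at most $m$ transfers follows at most $m+1$ route segments of total duration at most $H$. By Cauchy–Schwarz, it stays within
$$\Lambda\sqrt{(m+1)H}\le\Lambda m\sqrt{2h}<a/2$$
of $z$. A chain that reaches the server therefore has more than $m$ transfers.

Its source and first $m$ receivers stay within $a/2+\Lambda\sqrt H\le a$ of $z$ throughout $[0,H]$. None of them visits the server in this interval, so qualification gives
$$R>\tau_{j_1}^{\rm next}(H)>\cdots>\tau_{j_m}^{\rm next}(H),\qquad |Y_{j_l}(H)-z|\le a\quad(1\le l\le m).\tag{6}$$
In particular, $j_0,\dots,j_m$ are distinct. Choose integers $0\le e_1\le\dots\le e_m<m$ such that transfer $l$ occurs in $[e_lh,(e_l+1)h]$. Then (5) gives
$$|Y_{j_l}(e_lh)-Y_{j_{l-1}}(e_lh)|\le2\Lambda\sqrt h\qquad(1\le l\le m).\tag{7}$$

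**Step 3: Long chains do not exist.** We bound the probability that some choice of clients and indices satisfies (6) and (7), without conditioning on (5). Condition on the entire route of an early client $i$. Fix distinct $j_1,\dots,j_m\ne i$ and the indices $e_l$.

Reveal the routes of these clients in order. Each $Y_{j_l}(e_lh)$ is uniform given the preceding routes. Thus (7) has probability at most
$$\big(5\Lambda\sqrt h/n\big)^{dm}\le m^{-dm}.$$

Now condition on these $m$ routes only up to time $H$. This determines (7) and the position constraints in (6). The next meeting times are independent, with laws $\mu_{Y_{j_l}(H),H}$.

By Lemma 2(a), each $\mu_{y,H}$ with $|y-z|\le a$ is dominated by a constant multiple of $\mu_{z,0}$ plus a measure of negligible mass. Summing the error measures over $y$ gives one measure $\bar\mu$ that dominates all these laws. Since $q\ge n^{-2}$, it satisfies $\bar\mu(<R)=O(q)$. The conditional probability of (6) is at most
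$$\sum_{R>s_1>\cdots>s_m}\ \prod_{l=1}^m\bar\mu(s_l)\le\frac{\bar\mu(<R)^m}{m!}.$$

There are at most $N^m$ choices of clients and $\binom{2m-1}{m}\le4^m$ choices of indices. The total probability is at most
$$\left(\frac{O(Nq)}{m^{d+1}}\right)^m=\big(O(\Lambda^{-2(d+1)})\big)^m\le e^{-\Lambda^2}.$$
This remains negligible after a union bound over $i$.

Hence w.h.p. none of the last $H$ gradients of any early client has reached the server, and each such client has $C_i(t)\ge H$.

**Step 4: Downloads.** If $D_i(t)<H$, a model left the server during $[t-H,t]$ and reached $i$ through qualified download relays. Reversing time turns this path into a qualified upload chain from $i$ to the server of duration at most $H$. The routes have the same joint law under reversal, so Steps 1–3 apply. ∎

## Appendix C: Proof of Theorem 2 and Proposition 1

Every transfer of FedLadder is qualified by construction. Consequently, each gradient arrives no later than its owner's next server visit. Let $U$ be the delivery delay of the gradient that enters client $i$'s CLU in slot $s$.

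**Step 1: Launching.** Fix an admissible $\ell$ and consider the $\Lambda^2$ plans examined at that scale. By (1), each violates the position condition for a $0$-carrier with probability at most $4e^{-9}$. These events involve disjoint increments, so w.h.p. at least one plan satisfies the condition.

By Lemma 3, each plan violates the threshold condition with probability at most $4\epsilon n/\ell$. Thus, except with probability $4\Lambda^2\epsilon n/\ell$ plus a negligible term, the CLU has a tag after LAUNCH whose deadline is at most
$$s+\Lambda^2\ell^2+2n\ell\le s+3n\ell.$$

**Step 2: Merging preserves deadlines.** Assume also the event of Lemma 4, and follow the CLU containing the gradient. LAUNCH and COMBINE never postpone its deadline. No tag survives past its deadline, so every plan used by this CLU has $|t_0-s|\le\Delta$.

A client holding a tag $(P,r)$ with $r\le m$ is an $r$-carrier, and it acquired the tag no later than the start of its search interval. It therefore finds a successor, unless it first uploads or adopts another tag. A client holding $(P,m+1)$ meets the server by the deadline. So the CLU remains tagged until it is delivered, and delivery occurs by $s+3n\ell$. Absorbing negligible terms,
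$$\Pr(U>3n\ell)\le5\Lambda^6(n/\ell)^{d+1}/N.\tag{8}$$

**Step 3: The delay tail.** Put $B=\Lambda^{17}\Delta N^{-1/(d+1)}$. We claim that
$$\Pr(U>b)\le(B/b)^{d+1}\qquad(b\ge1).\tag{9}$$
This is trivial for $b\le B$, and it follows from (4) for $b>\Lambda^4\Delta$.

For the remaining $b$, let $\ell$ be the largest power of two not exceeding $b/(n\Lambda^{13})$. Then $\ell\le n/\Lambda^9$, $3n\ell\le b$, and
$$5\Lambda^6(n/\ell)^{d+1}/N\le5\Lambda^6(2\Lambda^{13}\Delta/b)^{d+1}/N\le(B/b)^{d+1}<1.$$
Thus $\ell$ is admissible, and (8) gives (9).

**Step 4: Upload staleness.** For integers $b\ge0$, let $I_b$ indicate that a gradient of $i$ entered its CLU at time $t-b$ and is undelivered at $t$. Then $C_i(t)=\sum_bI_b$. For an integer $b\ge1$, Markov's inequality and (9) give
$$\Pr(C_i(t)>2b)\le\frac1b\sum_{b'\ge b}\mathbb E I_{b'}\le2(B/b)^{d+1}.$$
Taking $b=\lceil2\Lambda^{17}\Delta/k\rceil$ proves the bound on the number of stale clients.

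A sum of $c$ distinct positive odd integers is at least $c^2$, so
$$C_i(t)^2\le\sum_b(2b+1)I_b.$$
Bound $\mathbb EI_b$ by one for $b\le B$, by (9) for $B<b\le\Lambda^4\Delta$, and by (4) for the remaining $b$. Since $d+1\ge2$, this gives $\mathbb E[C_i(t)^2]=O(\Lambda B^2)$.

**Step 5: Download staleness.** Run the upload procedure on the routes reversed from time $t$. It produces a chain from $i$ to the server, with transfers in distinct slots, whose duration $U$ satisfies the bounds (4) and (9).

In forward time this is a sequence of qualified download opportunities. Copies only become newer, so the download rule gives $i$ a timestamp of at least $t-U$. If $U\ge t$, the initial model already has this property. Thus $D_i(t)\le U$, and both download bounds follow. This proves Theorem 2. ∎

**Proof of Proposition 1.** If the chosen scale exceeds $n/\Lambda^9$, then $N$ is bounded by a power of $\Lambda$, and (4) suffices.

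Otherwise, omit the threshold event from the proof of Lemma 4. Each other client is still a successor with probability $\Omega((\ell/n)^d/\Lambda^2)=\Omega(\Lambda^3/N)$, and launching now succeeds w.h.p. By Step 2, w.h.p. the contents of all CLUs at time $t-3n\ell$ are delivered by $t$. For $t\le3n\ell$ there is nothing to prove. Finally, $3n\ell=\tilde O(\Delta N^{-1/d})$, and time reversal gives the download bound. ∎

## Appendix D: Proof of Theorem 3

Let $x_i^t$ be the local model and $v^t=x^0-\frac\eta N\sum_i\sum_{s<t}g_i^s$. For $\eta\le1/L$, the proof of Theorem 1 in [1] gives the following, before any staleness bound is substituted:
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\frac{4(f(x^0)-f^*)}{\eta T}+\frac{2L\eta\sigma^2}N+\frac{2L^2}T\sum_{t<T}\mathbb E\Big[\|v^t-x^t\|^2+\frac1N\sum_i\|v^t-x_i^t\|^2\Big].\tag{10}$$

Put $\bar C(t)=\frac1N\sum_iC_i(t)$, and let it be zero at negative times. Condition on the routes, which determine all transfers. Minkowski's inequality gives
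$$\mathbb E[\|v^t-x^t\|^2\mid\text{routes}]\le\eta^2G^2\bar C(t)^2.$$
Write $D=D_i(t)$ and $\psi=t-D$. Splitting $v^t-x_i^t$ at $v^\psi$ and $x^\psi$ similarly gives
$$\mathbb E[\|v^t-x_i^t\|^2\mid\text{routes}]\le\eta^2G^2\big(2D+\bar C(t-D)\big)^2.$$

Theorem 2 and Jensen's inequality give $\mathbb E\bar C(s)^2=\tilde O(B^2)$ for each fixed $s$, and $\mathbb ED^2=\tilde O(B^2)$. It remains to handle the random time $t-D$.

Let $J\ge0$ be the least integer with $2^J\ge D$. Since $\bar C$ increases by at most one per slot,
$$\bar C(t-D)\le\bar C(t-2^J)+D+1.$$
Split $\mathbb E\bar C(t-2^J)^2$ according to the value of $J$. The $O(\Lambda)$ values with $2^J\le n^3$ contribute $\tilde O(B^2)$ in total. For the others, note that $C_j(s)$ and $D_j(s)$ are at most $s-\tau_j^{\rm last}(s)$. By Cauchy–Schwarz and (4), their total contribution is at most
$$n^{O(1)}\sum_{j:\,2^j>n^3}\sqrt{\Pr(D>2^{j-1})},$$
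which is negligible.

The last term of (10) is therefore $\tilde O(L^2\eta^2G^2\Delta^2N^{-2/(d+1)})$. Substituting $\eta$ completes the proof. ∎

## Appendix E: Proof of Theorem 4

Let $\Lambda=\lceil\ln V\rceil$. We use three facts about simple random walk on a connected simple graph with $V\ge2$ vertices.

- The probability of first visiting a given vertex at step $w\ge1$ is at most $4e\ln V/w$, from any start [12].
- The Varopoulos–Carne bound [13] states that $p_s(y,z)\le2\sqrt{\pi(z)/\pi(y)}\,e^{-\operatorname{dist}(y,z)^2/(2s)}$.
- Expected hitting times are at most $V^3$, by the commute-time identity.

Shift $t$ to zero. By the last two facts, w.h.p. all clients satisfy (5) in graph distance on $[0,V^2]$, and all have $\tau_i^{\rm next}(0)\le V^4$.

Fix $i$ and $H\le V^2$, and put $m=\lceil\Lambda^3(1+\sqrt{\rho H})\rceil$. Stop each chain when its current holder first visits the server. Suppose a chain makes $m$ transfers $i=j_0\to\cdots\to j_m$ at times $0\le t_1\le\cdots\le t_m\le H$. Its next meeting times strictly decrease, so its clients are distinct. The residual times $W_l=\tau_{j_{l-1}}^{\rm next}(t_l)-t_l$ satisfy
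$$V^4\ge W_1>\cdots>W_m\ge1.\tag{11}$$

For fixed distinct clients and fixed times, the meetings have probability at most $(\max_z\pi(z))^m$. Condition on the route of each $j_{l-1}$ up to $t_l$, and on that of $j_m$ up to $t_m$. These determine the meetings and leave the $W_l$ independent. By the first fact, (11) has conditional probability at most
$$\frac1{m!}\Big(\sum_{w=1}^{V^4}\frac{4e\ln V}w\Big)^m=\frac{O(\Lambda^2)^m}{m!}.$$
Summing over clients and times bounds the probability of such a chain by
$$\binom{H+m}m\frac{O(\rho\Lambda^2)^m}{m!}\le\left(\frac{O(\rho\Lambda^2(H+m))}{m^2}\right)^m\le e^{-\Lambda^3}.$$

Take a union bound over $i$ and $H$. W.h.p., every chain of duration $H\le V^2$ then has fewer than $m$ transfers. If it covers distance $r$, (5) and Cauchy–Schwarz give
$$r^2\le\Lambda^2mH\le2\Lambda^5H\big(1+\sqrt{\rho H}\big).$$
Hence $H=\tilde\Omega(\min\{r^2,r^{4/3}\rho^{-1/3}\})$. Durations above $V^2$ satisfy this bound because $r\le V$. Time reversal gives the bound on $D_i(t)$. ∎
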